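\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbar}{\bar{\partial}}
\newcommand{\cont}{\mathrm{cont}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{When is selecting one vector from a subspace as hard as tomography?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given copies of $\rho=P/r$, where $P$ is an unknown rank-$r$ projector on $\C^d$, we study the task of preparing one copy of some pure state in the range of $P$. Any such state will do, but the choice may depend only on $P$ and on a random seed. For $2\le r\le d/2$ and expected infidelity $\eps$ below a universal constant, we show that this requires $\Omega(rd\cdot\min\{1/\eps,\,r/\log r\})$ copies. So for $\eps\ge(\log r)/r$, the $\Omega(rd/\eps)$ bound of Scharnhorst, Spilecki, and Wright for projector tomography persists for this much weaker task. It does not persist much further. For each fixed $r\ge 2$ the optimal number of copies is $\Theta(d/\eps^{1/r})$, and throughout the above range it is $\min\{rd/\eps,\ r^2d/\eps^{1/r}\}$ up to factors polylogarithmic in $1/\eps$. The lower bounds use the Chern classes of the line bundle that a nearly pure output defines on the Grassmannian.
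\end{abstract}

\section{Introduction}

Quantum tomography asks for a classical description of a rank-$r$ state $\rho\in\C^{d\times d}$, given $n$ copies of it. Its sample complexity is now known: $n=\Theta(rd/\eps)$ copies are needed for infidelity $\eps$, and the same number for trace distance $\sqrt{\eps}$. (In this paper $\eps$ always denotes an infidelity.) The upper bounds are due to O'Donnell and Wright~\cite{OW16} and to Pelecanos, Spilecki, and Wright~\cite{PSW25}. The lower bound was completed by Scharnhorst, Spilecki, and Wright~\cite{SSW25}, following~\cite{HHJ+16,Yue23}. Their hard instances are the \emph{projector states} $\rho=P/r$, where $P$ is a rank-$r$ projector. The same instances have since given $\Omega(rd/\eps)$ lower bounds for cloning and for transposition~\cite{FGSS26}.

In each of these tasks, the ideal output determines all of $\rho$. We ask how little can be demanded of the output before the lower bound disappears. Our task is to pick a single vector from the range of $P$. The algorithm does not have to describe the vector. It hands over one copy of it as a quantum state, and it is free to decide which vector that is. The only requirement is that it makes a decision, so that running it again on fresh copies gives the same vector.

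\begin{definition}[Selection]\label{def:selection}
A \emph{selection algorithm} draws a random seed $\xi$, independent of its input, and applies a channel $\Phi_\xi$ with output space $\C^d$. Writing $\sigma_{\xi,P}=\Phi_\xi((P/r)^{\otimes n})$, its \emph{error} is
\[
\sup_P\ \E_\xi\Big[\,1-\max_{v\in P,\ \|v\|=1}v^\dagger\sigma_{\xi,P}\,v\,\Big].
\]
We write $n^*(r,d,\eps)$ for the least number of copies $n$ with which error $\eps$ can be achieved.
\end{definition}

The seed plays the same role as in replicable learning~\cite{ILPS22}. It cannot be dropped: Lemma~\ref{lem:obstruction} shows that a seedless algorithm has constant error on some $P$, however many copies it uses.

There are several reasons to expect selection to have no dependence on $d$. When $r=1$, one copy suffices. When $P$ is diagonal, we can measure and return the least index seen, as in min-wise hashing~\cite{Bro97}, and $O(r\log(1/\eps))$ copies suffice. When the largest eigenvalue of a state is separated from the rest by a gap $\Delta$, purity amplification prepares the top eigenvector from $O(1/(\Delta^2\eps))$ copies in every dimension~\cite{LTHC26}. Selection is what remains of that problem when the top eigenvalue is tied. Our main result is that breaking the tie costs as much as learning the whole state.

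\begin{theorem}[Selection is as hard as tomography]\label{thm:main}
There is a universal constant $\eps_0>0$ such that for $2\le r\le d/2$ and $0<\eps\le\eps_0$,
\[
\Omega\Big(rd\cdot\min\Big\{\frac1\eps,\ \frac{r}{\log r}\Big\}\Big)\ \le\ n^*(r,d,\eps)\ \le\ O\Big(\frac{rd}{\eps}\Big).
\]
In particular, $n^*=\Theta(rd/\eps)$ whenever $(\log r)/r\le\eps\le\eps_0$.
\end{theorem}

The upper bound is a reduction to projector tomography. In the stated range, then, Theorem~\ref{thm:main} strengthens the expected-infidelity form of the lower bound in~\cite{SSW25}.

\subsection{Selection at high precision}

The restriction on $\eps$ is not an artifact of the proof. Once $\eps\ll 1/(r\log r)$, selection becomes cheaper than tomography, and the dependence on $\eps$ changes to an exponent set by the rank.

\begin{theorem}[Upper and lower bounds at every precision]\label{thm:all}
Let $2\le r\le d/2$ and $0<\eps\le\eps_0$.
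\begin{itemize}
\item[(i)] $n^*(r,d,\eps)=\Theta_r(d/\eps^{1/r})$, where the hidden constants depend only on $r$.
\item[(ii)] With $N=\min\{rd/\eps,\ r^2d/\eps^{1/r}\}$ and universal hidden constants,
\[
\Omega\big(N/\log^4(1/\eps)\big)\le n^*(r,d,\eps)\le O\big(N\log^2(1/\eps)\big).
\]
\end{itemize}
\end{theorem}

We do not know the right power of the logarithm in (ii), and we make no claims about running time.

The closest earlier work we know of is by Liu, Du, Eisert, Cai, and Liu~\cite{LDE+25}, who study channels with nearly pure outputs. They prove an $\Omega(1/\eps)$ bound when the output depends nontrivially on the input and must be nearly pure on \emph{every} state supported on some subspace. That hypothesis fails under our promise, and Theorem~\ref{thm:all} shows that the conclusion fails too. They also prove a lower bound linear in $d$ for preparing a fixed purification of $\rho$, and ask whether this is as hard as tomography. (A \emph{random} purification costs nothing~\cite{TWZ25}.) Our proof tolerates an ancilla, and so answers their question when the purifying register and the precision are not too large.

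\begin{corollary}[Fixed purifications]\label{cor:purify}
There is a universal $c>0$ such that the following holds for $2\le r\le d/2$, $0<\eps\le\eps_0$, and $\log(rM)\le cr$. Suppose an algorithm outputs, to expected infidelity $\eps$, a purification of $P/r$ in $\C^d\otimes\C^M$ that depends only on $P$ and its seed. Then it uses $\Omega(rd\cdot\min\{1/\eps,\ r/\log(rM)\})$ copies.
\end{corollary}

For $r=\lfloor d/2\rfloor$, $M=d^{O(1)}$, and $\eps\ge(\log d)/d$, this is $\Omega(d^2/\eps)$. Unlike the bound of~\cite{LDE+25}, ours needs a restriction on $M$. The antisymmetric state of $r$ particles in $P$ is a purification of $P/r$, and the cost of preparing it does not depend on $d$; see~\cite{BBC+26} for algorithms that do so.

\subsubsection{Proof outline: the lower bounds}

The moment method of~\cite{SSW25} needs a prescribed target, and we have none. We use topology to constrain every possible choice of target at once. Wherever the output is nearly pure, its top eigenvector spans a line inside $P$ that varies continuously with $P$. This is a line bundle on part of the Grassmannian.

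\paragraph{High precision.}
We exhibit a subset of the Grassmannian of real dimension $2r$ on which no such line bundle exists. Every rotation of this subset therefore contains an input on which the algorithm fails. Along a random rotation the error varies slowly, so for fixed $r$ the failure extends over a ball of radius about $\sqrt{d/n}$. That ball has volume about $(d/n)^r$.

\paragraph{Moderate precision.}
Now rotate just one basis vector of $P$, so that $P$ sweeps out a sphere. On this sphere the line bundle has an integer degree, equal to its holomorphic energy minus its antiholomorphic energy. We prove three facts.
\begin{enumerate}
\item The holomorphic energy is at least $1/r$ on average, because the output must follow $P$.
\item The antiholomorphic energy is $O(\eps n/(r^2d))$ on average, because a channel cannot conjugate its input without making the output impure.
\item The degree is usually zero, unless $n=\Omega(r^2d/\log r)$.
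\end{enumerate}
When the degree is zero the two energies are equal, and this forces $n=\Omega(rd/\eps)$.

The second fact is in the spirit of Marvian's bounds on distilling pure states via the right logarithmic derivative~\cite{Mar20}. The relation between degree and energy is classical~\cite{BP75}. Topological obstructions have been used in quantum information for other purposes, for example in~\cite{KVW15,Gav21}. Here we convert them into bounds on the number of copies.

\subsubsection{Proof outline: the upper bounds}

Take $r=2$, and let the seed be a Haar random unit vector $x$. Project two copies onto the antisymmetric subspace, and then project the first of them onto $x$. This succeeds with probability $\|Px\|^2/8$. On success, the second register holds \emph{exactly} the unit vector of $P$ orthogonal to $x$. Repeating until success gives error $\E(1-\|Px\|^2/8)^{\lfloor n/2\rfloor}=O(d^2/n^2)$.

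For larger $r$ we antisymmetrize $r$ copies and project $r-1$ of them onto a random antisymmetric tensor. The leftover vector has $r$ random complex coordinates, and they are rarely all small. This is the source of the exponent $1/r$. Done naively, the projection succeeds with probability only about $d^{-(r-1)}$, and we give two ways to improve this.

\section{Preliminaries}

We use the following conventions.
\begin{itemize}
\item We assume $2\le r\le d/2$ and set $D=d-r$, so that $D\ge r$ and $D\ge d/2$. Logarithms are natural, and $c,C$ (with numerical subscripts or none) are positive universal constants.
\item $\Gr$ is the set of rank-$r$ projectors on $\C^d$, with its Haar probability measure. We identify a projector with its range and write $P^\perp=I-P$. Schatten norms are written $\|\cdot\|_p$.
\item $(\nu_\lambda,V^d_\lambda)$ is the polynomial irrep of $U(d)$ with Young diagram $\lambda$, extended to all $d\times d$ matrices. The box $(i,j)$ has content $\cont(i,j)=j-i$.
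\end{itemize}
If $x$ is a uniformly random unit vector in $\C^N$ and $A\succeq0$, then the formula for $\E(xx^\dagger)^{\otimes k}$ gives
\begin{equation}\label{eq:moment}
\E\,(x^\dagger Ax)^k\le k!\,(\tr A/N)^k .
\end{equation}

\subsection{Slater determinants}

The \emph{Slater determinant} $S_P$ is the unit vector, unique up to phase, in $\wedge^rP\subseteq(\C^d)^{\otimes r}$. Each of its registers has reduced state $P/r$. The vectors $\Psi_P=S_P^{\otimes m}$ span a space $H_m\cong V^d_{(m^r)}$, on which $\nu_{(m^r)}(P)=\Psi_P\Psi_P^\dagger$.

Weak Schur sampling of $(P/r)^{\otimes n}$ returns a diagram $\lambda$ with at most $r$ rows. It leaves the state $\nu_\lambda(P)/\dim V_\lambda^r$, together with a register that does not depend on $P$. The diagram is distributed as the RSK shape of a uniformly random word in $[r]^n$. In particular, $\lambda_1$ is distributed as the length of that word's longest weakly increasing subsequence~\cite{OW16}. We also use the bound $\E\lambda_r\ge n/r-2\sqrt n$ from~\cite{OW17}.

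\begin{lemma}\label{lem:convert}
Let $m\ge r$.
\begin{itemize}
\item[(a)] If $m\ge30n/r$, there is a channel that maps $S_P^{\otimes m}$ to within trace distance $e^{-m}$ of $(P/r)^{\otimes n}$, for every $P$.
\item[(b)] From $64rm$ copies of $P/r$ one can prepare $S_P^{\otimes m}$ exactly, with heralded success probability at least $1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Sample $\lambda$ from its known distribution. If $\lambda_1\le m$, let $\lambda'=(m-\lambda_r,\dots,m-\lambda_1)$. The Littlewood--Richardson rule gives an equivariant isometry $H_m\to V^d_\lambda\otimes V^d_{\lambda'}$. Apply it and discard the second factor. An equivariant map between polynomial representations commutes with the action of every matrix, so the result is supported on the range of $\nu_\lambda(P)$. It is invariant under the unitary group of $P$, which acts irreducibly on that range. Hence it equals $\nu_\lambda(P)/\dim V^r_\lambda$, and we can undo the Schur transform. A union bound over subsequences shows that the failure probability is at most
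\[
\Pr[\lambda_1\ge m]\le\binom nm\binom{m+r-1}{m}r^{-m}\le\Big(\frac{4en}{rm}\Big)^m\le e^{-m}.
\]

(b) Perform weak Schur sampling with $n=64rm$. The variable $64m-\lambda_r$ is nonnegative and has mean at most $16\sqrt{rm}\le16m$. So $\lambda_r\ge m$ with probability at least $1/2$. In that case apply an equivariant isometry $V^d_\lambda\to H_m\otimes V^d_{\lambda-(m^r)}$. The first factor is then supported on the range of $\nu_{(m^r)}(P)$, which is spanned by $\Psi_P$.
\end{proof}

By part (a), it is enough to prove lower bounds for Slater determinant inputs. In Sections~\ref{sec:high} and~\ref{sec:moderate} we fix a channel $\Phi$ from $H_m$ to $\C^d\otimes\C^M$, where $M=1$ is the case of selection. Operators on $\C^d$ act on the first factor. Define
\[
\sigma_P=\Phi(\Psi_P\Psi_P^\dagger),\qquad B_P=P\sigma_PP,\qquad\delta(P)=1-\|B_P\|_\infty,\qquad\bar\delta=\E_P\,\delta(P).
\]
Let $v_P\in P\otimes\C^M$ be a measurably chosen unit top eigenvector of $B_P$. We call $P$ \emph{good} if $\delta(P)\le1/100$. On good inputs the top eigenvalue is simple, so $\Pi_P=v_Pv_P^\dagger$ is a smooth function of $P$.

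\subsection{Lines and degrees}

A \emph{frame} is a triple $(P,u,w)$ with unit vectors $u\in P$ and $w\in P^\perp$. In a \emph{random frame}, $P$ is Haar random, and $u,w$ are independent and uniform given $P$. A frame determines a \emph{line} $\ell\cong\C\mathbb P^1$ in $\Gr$, consisting of the points
\[
P(z)=P-uu^\dagger+\frac{(u+zw)(u+zw)^\dagger}{1+|z|^2},\qquad z\in\C\cup\{\infty\}.
\]
The frames of $\ell$ correspond to the orthonormal bases of $\mathrm{span}\{u,w\}$. A uniformly random frame of a Haar random line is a random frame.

For a function $h$ on $\Gr$, we write $\partial h$ and $\dbar h$ for the derivatives of $h(P(z))$ in $z$ and $\bar z$ at $z=0$. These are functions of the frame. For example, $\partial P=wu^\dagger$ and $\dbar P=uw^\dagger$.

Let $\Pi=vv^\dagger$ be a smooth family of rank-one projectors on a line $\ell$. Its \emph{degree} is minus the first Chern number of the line bundle it defines. It is an integer, and the Chern--Weil formula~\cite[Appendix C]{MS74} reads
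\begin{equation}\label{eq:degree}
\deg\Pi=\E_{\text{frames of }\ell}\big[\|(\partial\Pi)v\|^2-\|(\dbar\Pi)v\|^2\big].
\end{equation}
Two families that are nowhere orthogonal define isomorphic bundles, and so have the same degree. If $\Pi$ projects onto the top eigenvector of a smooth Hermitian family $B$ with spectral gap at least $1/2$, first-order perturbation theory gives
\begin{equation}\label{eq:perturb}
\|(\partial\Pi)v\|\le2\|(I-\Pi)(\partial B)v\|,\qquad\|(\dbar\Pi)v\|\le2\|(I-\Pi)(\dbar B)v\|.
\end{equation}

\subsection{The Berezin transform}

The space $L^2(\Gr)$ is a multiplicity-free sum of irreps indexed by diagrams $\mu$ with at most $r$ rows. The irrep $\mu$ has highest weight $(\mu_1,\dots,\mu_r,0,\dots,0,-\mu_r,\dots,-\mu_1)$. Write $h_\mu$ for the components of a smooth function $h$. The Casimir formula for the Laplacian gives, over a random frame,
\begin{equation}\label{eq:laplace}
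\E|\partial h|^2=\frac1{rD}\sum_\mu\kappa_\mu\|h_\mu\|_{L^2}^2,\qquad\kappa_\mu=\sum_{\square\in\mu}(d+2\,\cont(\square)).
\end{equation}

\begin{theorem}[\cite{Zha98}; see also \cite{OP12}]\label{thm:berezin}
The Berezin transform $(\mathcal B_kh)(P)=\dim H_k\int|S_P^\dagger S_Q|^{2k}\,h(Q)\,\mathrm dQ$ acts on the irrep $\mu$ as the scalar
\[
\beta_\mu=\prod_{\square\in\mu}\frac{k-\cont(\square)}{k+d+\cont(\square)}.
\]
\end{theorem}

If $\mu_1>k$ then $\beta_\mu=0$. Otherwise each factor is positive and equals $1-\frac{d+2\cont}{k+d+\cont}$, where $d+2\,\cont>0$ and $\cont<k$. In both cases,
\begin{equation}\label{eq:beta}
0\le\beta_\mu\le\exp\big(-\kappa_\mu/(2k+d)\big).
\end{equation}

\section{Lower bounds at high precision}\label{sec:high}

\begin{proposition}\label{prop:high}
If $M=1$ and $m\ge D$, then $\bar\delta\ge\big(c_2D/(r^3m)\big)^r$.
\end{proposition}

A \emph{$p$-patch} is the image of a smooth map $\gamma:[0,1]^p\to\Gr$ whose partial derivatives all have trace norm at most $4\pi$. For example, every line is a $2$-patch: replace $u$ by $\cos(\pi s/2)u+e^{2\pi it}\sin(\pi s/2)w$, for $(s,t)\in[0,1]^2$.

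\subsection{Step 1: random patches are good}

\begin{lemma}\label{lem:patch}
For every $M$, every $p$-patch $\gamma$, and a Haar random unitary $U$,
\[
\Pr\big[U\gamma U^\dagger\text{ contains a point that is not good}\big]\le\bar\delta\cdot\Big(C\big(1+p^2\sqrt{m/(rD)}\big)\Big)^p.
\]
\end{lemma}

\begin{proof}
We work with the smooth function $f(P)=1-\tr B_P^2$, which satisfies $\delta\le f\le2\delta$. Consider a path with velocity $\dot P=Z+Z^\dagger$, where $Z$ maps $P$ to $P^\perp$. With a suitable choice of phase, $\|\dot\Psi_P\|=\sqrt m\|Z\|_2$. Hence $\|\dot\sigma\|_1\le2\sqrt m\|Z\|_2$, and
\[
|\dot f|\le2\|\dot B\|_\infty\le4\|\dot P\|_\infty+2\|\dot\sigma\|_1\le8\sqrt m\,\|Z\|_2.
\]
So $\dot f=\mathrm{Re}\tr(G_P^\dagger Z)$ for a map $G_P:P\to P^\perp$ with $\|G_P\|_2\le8\sqrt m$.

Fix $t\in[0,1]^p$ and condition on $U\gamma(t)U^\dagger=P$. The $j$-th tangent vector then corresponds to $Z=U_2Z_0U_1^\dagger$, where $\|Z_0\|_1\le2\pi$ and $U_1,U_2$ are independent Haar unitaries on $P$ and $P^\perp$. Two applications of \eqref{eq:moment} show that $w^\dagger G_Pu$ has $L^{2p}$ norm at most $p\|G_P\|_2/\sqrt{rD}$ for uniform $u,w$. Expand $Z_0$ in its singular value decomposition. By the triangle inequality, the conditional $L^{2p}$ norm of $\partial_{t_j}f(U\gamma(t)U^\dagger)$ is $O(p\sqrt{m/(rD)})$.

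Fix a smooth $\chi:[0,1]\to[0,1]$ that is $0$ on $[0,1/200]$ and $1$ on $[1/100,1]$. Put
\[
\phi(t)=\chi\big(f(U\gamma(t)U^\dagger)\big),\qquad\psi(t)=\sum_j|\partial_{t_j}\phi(t)|.
\]
Both vanish unless $f>1/200$, an event of probability at most $400\bar\delta$ for each $t$. The conditional bound holds for every $P$, so in $L^{2p}$ jointly over $U$ and $t$,
\begin{equation}\label{eq:norms}
\|\phi\|\le(400\bar\delta)^{1/2p},\qquad\|\psi\|\le(400\bar\delta)^{1/2p}\cdot O\big(p^2\sqrt{m/(rD)}\big).
\end{equation}

We finish with Morrey's argument. Fix $U$, a point $x\in[0,1]^p$, and a subcube of side $a\le1$ containing $x$. For $y$ in the subcube,
\[
\phi(x)\le\phi(y)+a\int_0^1\psi(x+s(y-x))\,\mathrm ds.
\]
If $y$ is uniform, then $x+s(y-x)$ is uniform on a cube of volume $(sa)^p$. Averaging over $y$ and applying H\"older's inequality gives
\[
\sup\phi\le a^{-1/2}\big(\|\phi\|_{L^{2p}([0,1]^p)}+2a\|\psi\|_{L^{2p}([0,1]^p)}\big).
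\]
Choose $1/a=1+p^2\sqrt{m/(rD)}$. By \eqref{eq:norms}, $\E(\sup\phi)^{2p}\le\bar\delta\,(C/a)^p$. If the rotated patch contains a point that is not good, then $\sup\phi=1$.
\end{proof}

\subsection{Step 2: an obstruction of dimension $2r$}

\begin{lemma}\label{lem:obstruction}
There is a set $Y\subseteq\Gr$, the union of $r$ many $2r$-patches, on which there is no continuous choice of a one-dimensional subspace $L_P\subseteq P$.
\end{lemma}

\begin{proof}
Let $T\cong(\C\mathbb P^1)^r$ consist of the subspaces $L_1\oplus\dots\oplus L_r$, where $L_i$ is a one-dimensional subspace of $\mathrm{span}\{e_i,e_{r+i}\}$. This is a $2r$-patch. Let $\ell_i\subseteq T$ be the line on which $L_j=\C e_j$ for all $j\ne i$.

For $2\le i\le r$, let $R_i(\theta)$ rotate $e_1$ towards $e_i$, and $e_{r+1}$ towards $e_{r+i}$, through the angle $\pi\theta/2$. As $\theta$ runs over $[0,1]$, the lines $R_i(\theta)\ell_1R_i(\theta)^\dagger$ form an orientation-preserving homotopy from $\ell_1$ to $\ell_i$. The generator of the rotation has trace norm $2\pi$, so this homotopy sweeps out a $3$-patch. Adding dummy coordinates makes it a $2r$-patch. Let $Y$ be the union of $T$ and these $r-1$ patches.

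Suppose a continuous choice $L$ exists. The cohomology ring of $T$ is $\mathbb Z[h_1,\dots,h_r]/(h_i^2)$, where $h_i$ is the first Chern class of $L_i^*$. The homotopies show that $L$ has the same degree $k$ on every $\ell_i$. So the first Chern class of $L^*$ on $T$ is $k(h_1+\dots+h_r)$.

The inclusion $L\subseteq\bigoplus_iL_i$ is a nowhere vanishing section of $\bigoplus_iL^*\otimes L_i$. The top Chern class of this bundle must therefore vanish. But that class is
\[
\prod_{i=1}^r\big(k(h_1+\dots+h_r)-h_i\big)=\Big(\sum_{j=0}^r(-1)^{r-j}\frac{r!}{(r-j)!}\,k^j\Big)\,h_1\cdots h_r.
\]
Every term with $j\ge1$ is divisible by $r$. The coefficient is thus $(-1)^r$ modulo $r$, which is nonzero for $r\ge2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
If every point of $UYU^\dagger$ were good, then $\Pi$ would contradict Lemma~\ref{lem:obstruction}. So for every $U$, one of the $r$ rotated patches contains a point that is not good. By Lemma~\ref{lem:patch} with $p=2r$, and since $m\ge D$,
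\[
1\le r\bar\delta\,\Big(C\big(1+4r^2\sqrt{m/(rD)}\big)\Big)^{2r}\le\bar\delta\,\big(50C^2r^3m/D\big)^r.\qedhere
\]
\end{proof}

\section{Lower bounds at moderate precision}\label{sec:moderate}

\begin{proposition}\label{prop:moderate}
If $100D\le m\le c_1rD/\log(rM)$, then $\bar\delta\ge c_1D/m$.
\end{proposition}

\subsection{Step 1: pure outputs are nearly holomorphic}

\begin{lemma}\label{lem:dbar}
Let $m\ge r$. For every $P$, and uniformly random unit vectors $u\in P$ and $w\in P^\perp$,
\[
\E_{u,w}\big\|(I-v_Pv_P^\dagger)(\dbar B)v_P\big\|^2\le\frac{4m}{rD}\,\delta(P).
\]
\end{lemma}

\begin{proof}
We drop the subscript $P$. Since $\dbar P=uw^\dagger$ annihilates $v$,
\[
(\dbar B)v=uw^\dagger\sigma v+P(\dbar\sigma)v.
\]
The first term has mean squared norm $\|P^\perp\sigma v\|^2/D\le\tr(P^\perp\sigma)/D\le\delta/D$.

For the second term, let $S'$ be obtained from $S_P$ by replacing $u$ with $w$. Then $S_{P(z)}=(S_P+zS')/\sqrt{1+|z|^2}$, and so
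\[
\dbar(\Psi\Psi^\dagger)=\sqrt m\,\Psi\Psi'^\dagger,\qquad\Psi'=\frac1{\sqrt m}\sum_{j=1}^mS_P^{\otimes(j-1)}\otimes S'\otimes S_P^{\otimes(m-j)}.
\]
The map $wu^\dagger\mapsto\Psi'$ extends to a linear isometry on the $rD$-dimensional space of maps $P\to P^\perp$. Hence $\E\Psi'\Psi'^\dagger\preceq I/(rD)$. For any unit vector $x$, this and the Schwarz inequality for the adjoint channel $\Phi^*$ give
\[
\E|x^\dagger(\dbar\sigma)v|^2=m\,\E|\Psi'^\dagger\Phi^*(vx^\dagger)\Psi|^2\le\frac m{rD}\|\Phi^*(vx^\dagger)\Psi\|^2\le\frac m{rD}\,x^\dagger\sigma x.
\]
Summing over an orthonormal basis of $v^\perp$ gives $\E\|(I-vv^\dagger)(\dbar\sigma)v\|^2\le m\delta/(rD)$. As $P$ commutes with $vv^\dagger$, the quantity in the lemma is at most $2\delta/D+2m\delta/(rD)$.
\end{proof}

\subsection{Step 2: most good lines have degree zero}

We first show that a map whose Kraus operators have low rank cannot vary quickly along a random line.

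\begin{lemma}\label{lem:energy}
Let $\Lambda$ be a completely positive, trace-nonincreasing map on $H_k$ with a (possibly continuous) family of Kraus operators of rank at most $R$. Let $\tau_P=\Lambda((S_PS_P^\dagger)^{\otimes k})$. Over a random frame,
\[
\E\|\partial\tau\|_2^2\le\frac{(2k+d)(1+\log R)}{rD}.
\]
\end{lemma}

\begin{proof}
Let $J$ be the Choi matrix of $\Lambda$. For a Kraus operator $K$ and any matrix $X$ of the same shape, $|\tr(KX^\dagger)|^2\le R\|KX^\dagger\|_2^2$. Summing over $K$ and using $\sum K^\dagger K\preceq I$ gives $\|J\|_\infty\le R$. Also $\tr J\le\dim H_k$, so $\tr J^2\le R\dim H_k$.

Let $\Sigma$ send an operator $X$ on $H_k$ to the function $P\mapsto(S_P^{\otimes k})^\dagger XS_P^{\otimes k}$. Give operators the inner product $\tr(X^\dagger X')/\dim H_k$. Then $\Sigma\Sigma^*=\mathcal B_k$, so $\Sigma$ equals $\mathcal B_k^{1/2}$ times a partial isometry.

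The entries of $\tau$ are the functions $\Sigma X_{ij}$, where $X_{ij}=\Lambda^*(e_je_i^\dagger)$, and $\sum_{ij}\|X_{ij}\|_2^2=\tr J^2$. Put $a_\mu=\sum_{ij}\|(\Sigma X_{ij})_\mu\|_{L^2}^2$ and $x_\mu=\kappa_\mu/(2k+d)$. By \eqref{eq:beta},
\[
\sum_\mu e^{x_\mu}a_\mu\le\frac{\tr J^2}{\dim H_k}\le R,\qquad\text{while}\qquad\sum_\mu a_\mu=\E\|\tau_P\|_2^2\le1.
\]
Since $x\le\log R+e^x/R$ for all $x$, we get $\sum_\mu x_\mu a_\mu\le1+\log R$. Now apply \eqref{eq:laplace}.
\end{proof}

The Kraus operators of $\Phi$ may have rank $dM$. To lower the rank, we compress the output onto a rough estimate of $P$. Call a line \emph{good} if all its points are good.

\begin{lemma}\label{lem:degzero}
If $m\ge100D$, then a Haar random line is good and has $\deg\Pi\neq0$ with probability at most $52\,m\log(rM)/(rD)$.
\end{lemma}

\begin{proof}
Measure a second copy of $\Psi_P$ with the POVM $\{\dim H_m\cdot\Psi_Q\Psi_Q^\dagger\,\mathrm dQ\}$, and project the output of $\Phi$ onto the outcome $Q$. This defines a map on $H_{2m}$ with output
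\[
\tau_P=\E_Q[Q\sigma_PQ],
\]
and its Kraus operators have rank at most $rM$. Using $d\le m$, Lemma~\ref{lem:energy} gives $\E\|\partial\tau\|_2^2\le13\,m\log(rM)/(rD)$.

Theorem~\ref{thm:berezin} with $\mu=(1)$ gives $\E Q=(mP+rI)/(m+d)$. Hence $\E\|Q^\perp v_P\|^2=D/(m+d)\le1/100$. For good $P$, the triangle inequality then shows
\[
\big(v_P^\dagger\tau_Pv_P\big)^{1/2}=\big(\E\|\sigma_P^{1/2}Qv_P\|^2\big)^{1/2}\ge\sqrt{0.99}-0.1>\sqrt{3/4}.
\]
As $\tr\tau_P\le1$, the matrix $\tau_P$ has spectral gap at least $1/2$, and its top eigenvector is not orthogonal to $v_P$. On a good line, we may therefore compute $\deg\Pi$ from the top eigenvector of $\tau$.

We have $\|\dbar\tau\|_2=\|\partial\tau\|_2$ because $\tau$ is Hermitian. By \eqref{eq:degree} and \eqref{eq:perturb}, $|\deg\Pi|$ is at most four times the average of $\|\partial\tau\|_2^2$ over the line. A nonzero degree has absolute value at least one, so Markov's inequality finishes the proof.
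\end{proof}

\subsection{Step 3: comparing the two energies}

\begin{proof}[Proof of Proposition~\ref{prop:moderate}]
Take a random frame. Let $\mathcal G$ be the event that its line is good and that $\Pi$ has degree zero on it. For small $c_1$ we have $m\le rD$. Lemma~\ref{lem:patch} with $p=2$ and Lemma~\ref{lem:degzero} then give
\[
\Pr[\mathcal G^c]\le O(\bar\delta)+52c_1.
\]
If $\bar\delta\ge c_1$ there is nothing to prove. Otherwise $\Pr[\mathcal G^c]\le1/8$, provided $c_1$ is small enough.

On $\mathcal G$, differentiating $P\Pi=\Pi$ gives $P^\perp(\partial\Pi)v_P=wu^\dagger v_P$. So
\[
\|(\partial\Pi)v_P\|^2\ge X,\qquad\text{where }X=\|(u^\dagger\otimes I)v_P\|^2.
\]
Given $P$, the vector $u$ is uniform in $P$. Hence $\E X=1/r$, and $\E X^2\le2/r^2$ by \eqref{eq:moment}. By Cauchy--Schwarz,
\[
\E[1_{\mathcal G}X]\ge\frac1r-\sqrt{\frac18\cdot\frac2{r^2}}=\frac1{2r}.
\]
The event $\mathcal G$ depends only on the line, and on $\mathcal G$ the two terms in \eqref{eq:degree} have the same average. Combining this with \eqref{eq:perturb} and Lemma~\ref{lem:dbar},
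\[
\frac1{2r}\le\E\big[1_{\mathcal G}\|(\partial\Pi)v_P\|^2\big]=\E\big[1_{\mathcal G}\|(\dbar\Pi)v_P\|^2\big]\le\frac{16m}{rD}\,\bar\delta.
\]
Thus $\bar\delta\ge D/(32m)$.
\end{proof}

\section{Lower bounds on selection from projector states}

We now return to copies of $P/r$. Extend Definition~\ref{def:selection} to outputs in $\C^d\otimes\C^M$ by taking the maximum over unit vectors $v\in P\otimes\C^M$.

\begin{proposition}\label{prop:combine}
Suppose an algorithm uses $n$ copies and has error at most $\eps\le\eps_0$.
\begin{itemize}
\item[(a)] If $\log(rM)\le cr$, then $n=\Omega(rd\cdot\min\{1/\eps,\ r/\log(rM)\})$.
\item[(b)] If $M=1$, then $n=\Omega(d\,\eps^{-1/r}/r^2)$.
\end{itemize}
\end{proposition}

\begin{proof}
Average over a Haar random $P$, and fix a seed whose average error is at most $\eps$. By Lemma~\ref{lem:convert}(a), for every $m\ge\max\{30n/r,\,r\}$ there is a channel on $H_m$ with
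\begin{equation}\label{eq:transfer}
\bar\delta\le\eps+e^{-m}.
\end{equation}

(a) Let $m=\lfloor c_1D\min\{1/(4\eps),\ r/\log(rM)\}\rfloor$. If $\eps_0$ and $c$ are small enough, then $m\ge100D$ and $e^{-m}\le c_1D/(2m)$. Suppose $m\ge30n/r$. Then \eqref{eq:transfer} and Proposition~\ref{prop:moderate} give $\eps\ge c_1D/(2m)\ge2\eps$, which is absurd. So $n>rm/30$.

(b) Let $m=\lceil\max\{30n/r,\ C_0D\log r\}\rceil$. Choose $C_0$ so large that $m\ge D$ and $e^{-m/D}\le c_2D/(2r^3m)$. Since $D\ge r$, we then have $e^{-m}\le\frac12(c_2D/(r^3m))^r$. Now \eqref{eq:transfer} and Proposition~\ref{prop:high} give
\[
m\ge c_2D\,\eps^{-1/r}/(2r^3).
\]
If the first term attains the maximum defining $m$, we are done. Otherwise $\eps^{-1/r}=O(r^3\log r)$. Only finitely many $r$ have $\log r>cr$, and for those we exclude this case by decreasing $\eps_0$. For all other $r$, the quantity $d\,\eps^{-1/r}/r^2$ is at most $rd/\eps$ and is also $O(rd\log r)$. The claim then follows from (a).
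\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:all}, and of Corollary~\ref{cor:purify}]
Theorem~\ref{thm:main} follows from (a) when $\log r\le cr$, and from (b) for the finitely many other $r$. Every purification of $P/r$ lies in $P\otimes\C^M$, so (a) also gives Corollary~\ref{cor:purify}. Part (b) gives Theorem~\ref{thm:all}(i).

For Theorem~\ref{thm:all}(ii), put $L=\log(1/\eps)$. There are three cases.
\begin{itemize}
\item If $L\ge r$, then (b) gives $n=\Omega(r^2d\,\eps^{-1/r}/L^4)$.
\item If $1/\eps\le r/\log r$, then Theorem~\ref{thm:main} gives $n=\Omega(rd/\eps)$.
\item Otherwise $\eps^{-1/r}\le e$ and $\log r=O(L)$, so Theorem~\ref{thm:main} gives $n=\Omega(r^2d\,\eps^{-1/r}/L)$.\qedhere
\end{itemize}
\end{proof}

\section{Algorithms for selection}

The three propositions in this section prove the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:all}. To \emph{apply the filter} $F$, where $\|F\|_\infty\le1$, means to perform a two-outcome measurement whose successful outcome has Kraus operator $F$. All Gaussians are standard complex Gaussians unless stated otherwise.

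\subsection{Selection from tomography}

\begin{proposition}
$n^*(r,d,\eps)=O(rd/\eps)$.
\end{proposition}

\begin{proof}
The pretty good measurement returns a projector $Q\in\Gr$ with $\E[1-\tr(PQ)/r]\le3rd/(2n)$~\cite[Section 6]{SSW25}. Let the seed be a Gaussian vector $g\in\C^d$, and output $Qg/\|Qg\|$. Its infidelity with $Pg/\|Pg\|$ is at most $\|(P-Q)g\|^2/\|Pg\|^2$. Split $g$ into the independent vectors $Pg$ and $P^\perp g$, and use $\E\|Pg\|^{-2}=1/(r-1)$. The average over $g$ is
\[
\frac{\|Q^\perp P\|_2^2}{r}+\frac{\|QP^\perp\|_2^2}{r-1}\le3\Big(1-\frac{\tr(PQ)}r\Big).
\]
So the error is at most $9rd/(2n)$.
\end{proof}

\subsection{The fixed rank case}

\begin{proposition}
There is a selection algorithm using $n\ge r$ copies with error $O_r((d/n)^r)$.
\end{proposition}

The idea is to filter $r-1$ particles in separate Slater determinants, and then teleport them into one. The seed is a Gaussian matrix $\Gamma\in\C^{3r\times d}$ and a uniformly random unit vector $\omega\in\wedge^{r-1}\C^{3r}$. Set $F=\Gamma/\|\Gamma\|_2$.
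\begin{enumerate}
\item Split the copies into groups of $r$. Project each group onto the antisymmetric subspace, and apply the filter $F$ to its first register. Keep the groups that pass both tests, and call their first registers \emph{marked}.
\item Take $r-1$ of these groups. For $j=1,\dots,r-2$, project the unmarked registers of group $j$, together with the $j$-th unmarked register of the last group, onto the antisymmetric subspace.
\item Project the $r-1$ marked registers onto $\omega$. If all the projections succeeded, output the one unused register of the last group. Otherwise return to Step 2 with new groups.
\end{enumerate}

\begin{proof}
Put $t=\tr(FPF^\dagger)/r$. A group passes Step 1 with probability $r^{-r}t$, and is then in the state $(F\otimes I)S_P/\sqrt t$.

On $P^{\otimes r}$, the antisymmetric projector equals $S_PS_P^\dagger$. Write $S_P=r^{-1/2}\sum_iu_i\otimes y_i$, where the $u_i$ are an orthonormal basis of $P$. Then $S_P$ also equals $(-1)^{r-1}r^{-1/2}\sum_iy_i\otimes u_i$, so for $a\in P$,
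\[
(I\otimes S_PS_P^\dagger)(S_P\otimes a)=\frac{(-1)^{r-1}}r\,a\otimes S_P.
\]
Each projection in Step 2 therefore moves one register of the last group into a marked position. Up to sign and the order of the registers, the unnormalized state after Step 2 is
\[
r^{-(r-2)}t^{-(r-1)/2}\,\big((F^{\otimes(r-1)}\otimes I)S_P\big)\otimes S_P^{\otimes(r-2)}.
\]
On success, the output is exactly $s/\|s\|$, where $s=(\omega^\dagger F^{\otimes(r-1)}\otimes I)S_P\in P$. This vector depends only on $P$ and the seed. One attempt at Steps 2 and 3 succeeds with probability $q=r^{-2(r-2)}t^{-(r-1)}\|s\|^2$.

The number $b$ of groups passing Step 1 is binomial with parameters $\lfloor n/r\rfloor$ and $r^{-r}t$. So for a fixed seed, the error is at most
\[
\E_b\,(1-q)^{\lfloor b/(r-1)\rfloor}\le e\cdot\E_b\,e^{-qb/(r-1)}\le e\cdot\exp\big(-c_r\,n\,t^{-(r-2)}\|s\|^2\big),
\]
where $c_r>0$ depends only on $r$.

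It remains to average over the seed. Let $x_1,\dots,x_r$ be the eigenvalues of $PF^\dagger FP$ on $P$. Then
\[
\|s\|^2=\frac1r\sum_{i=1}^r|\omega_i|^2\prod_{j\ne i}x_j,
\]
where $\omega_1,\dots,\omega_r$ are $r$ coordinates of $\omega$ in an orthonormal basis determined by $F$ and $P$. Since $\binom{3r}{r-1}>r$, these coordinates have joint density $O_r(1)$. Integrating over them bounds the error by
\[
O_r\Big(n^{-r}\,t^{r(r-2)}\prod_jx_j^{-(r-1)}\Big)=O_r\Big(n^{-r}\,\|\Gamma\|_2^{2r}\,(\tr W)^{r(r-2)}(\det W)^{-(r-1)}\Big).
\]
Here $W$, the restriction of $P\Gamma^\dagger\Gamma P$ to $P$, is an $r\times r$ complex Wishart matrix with $3r$ degrees of freedom. Its determinant is a product of independent Gamma variables of shape at least $2r+1$, so $\E(\det W)^{-2(r-1)}=O_r(1)$. Every moment of $\tr W$ is $O_r(1)$, and $\E\|\Gamma\|_2^{8r}=O_r(d^{4r})$. H\"older's inequality now gives error $O_r((d/n)^r)$.
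\end{proof}

\subsection{The general case}

The last algorithm has exponential overhead in $r$. To remove it, we apply the random projection to many Slater determinants jointly.

\begin{proposition}
For $\eps\le1/2$, we have $n^*(r,d,\eps)=O\big(\frac{r^2d}{\log r}\cdot\eps^{-1/r}\log^2(1/\eps)\big)$.
\end{proposition}

\begin{proof}
Let $m=\lceil rD/\log r\rceil$, and let
\[
H'=\mathrm{span}\{x\otimes S_Q^{\otimes(m-1)}:Q\in\Gr,\ x\in Q\}.
\]
This space is spanned by the orbit of a highest weight vector, so $H'\cong V^d_{(m,(m-1)^{r-1})}$. Splitting off the first $r-1$ registers shows that $H_m\subseteq\wedge^{r-1}\C^d\otimes H'$. The seed is a Gaussian vector $g\in\wedge^{r-1}\C^d$. Define $A=g^\dagger\otimes I:H_m\to H'$. Then
\[
A\Psi_P=s\otimes S_P^{\otimes(m-1)},
\]
where $s\in P$ is a complex Gaussian vector with covariance $P/r$. Our target is $s/\|s\|$.

We first show that $A$ has norm $O(1)$ on most of the input. We have $\E A^\dagger A=I$. By Schur's lemma $\E AA^\dagger=\beta I$, where the hook-content formula gives
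\[
\beta=\frac{\dim H_m}{\dim H'}=\frac1r\prod_{i=2}^r\frac{d+m-i}{r+m-i}\le\frac{e^{rD/m}}r\le1.
\]
The noncommutative Khintchine inequality~\cite{Buc01} states that
\[
\E\tr\Big(\sum_jg_jY_j\Big)^{2k}\le(2k-1)!!\,\tr\Big(\sum_jY_j^2\Big)^k
\]
for Hermitian $Y_j$ and independent real standard Gaussians $g_j$. Applied to $\left(\begin{smallmatrix}0&A\\A^\dagger&0\end{smallmatrix}\right)$, it yields $\E\tr(A^\dagger A)^k\le(2k-1)!!\dim H_m$. The operator $\E(A^\dagger A)^k$ is a scalar, again by Schur's lemma. Summing the exponential series, we get for every $P$
\begin{equation}\label{eq:mgf}
\E_g\,\Psi_P^\dagger\exp(A^\dagger A/4)\Psi_P\le\sqrt2.
\end{equation}

Fix $K\ge4$, and let $\Theta$ project onto the eigenspaces of $A^\dagger A$ with eigenvalue at most $K$. The algorithm runs for up to $T$ rounds. In each round it tries to prepare $\Psi_P$ using Lemma~\ref{lem:convert}(b), and then applies the filter $A\Theta/\sqrt K$. At the first success, it outputs the first register of $H'$.

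Put $b=\|A(I-\Theta)\Psi_P\|^2$. For $x\ge K$ we have $x\le Ke^{-K/4}e^{x/4}$, so \eqref{eq:mgf} gives $\E b\le\sqrt2Ke^{-K/4}$. The vectors $A\Theta\Psi_P$ and $A(I-\Theta)\Psi_P$ are orthogonal, and their sum is $s\otimes S_P^{\otimes(m-1)}$. This has two consequences.
\begin{itemize}
\item A round succeeds with probability at least $(\|s\|^2-b)/(2K)$.
\item The probability that a round succeeds, and that its output then fails the projective test for $s/\|s\|$, is at most $b/K$.
\end{itemize}
Since $e^{-x}$ is $1$-Lipschitz for $x\ge0$, the error is at most
\[
\E\Big[e^{-T(\|s\|^2-b)/(2K)}+\frac{Tb}K\Big]\le\E\Big[e^{-T\|s\|^2/(2K)}+\frac{2Tb}K\Big]\le\Big(1+\frac T{2Kr}\Big)^{-r}+3Te^{-K/4}.
\]
Take $K=C\log(2/\eps)$ and $T=\lceil2K(2/\eps)^{1/r}\log(2/\eps)\rceil$. The inequality $y\log y\ge y-1$ at $y=(2/\eps)^{1/r}$ shows that the first term is at most $\eps/2$. As $T=O(K/\eps)$, the second term is also at most $\eps/2$ for large $C$. The algorithm uses $64rmT$ copies, which is the claimed number.
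\end{proof}

\end{document}
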